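\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\fh}[1]{\widehat f^{(#1)}}
\allowdisplaybreaks

\title{The Gaussian Laplacian Pyramid Converges with Every Order\\ and Interpolates at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplacian pyramid for kernel ridge regression (LP-KRR) fits residuals repeatedly with Gaussian kernels, halving the bandwidth each time. Its known convergence bound concerns only the training points. With $n$ points and ridge parameter $\lambda$, that bound needs at least of order $n\lambda$ levels to certify that the residual has been halved.

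We prove that the same estimator has training error $O((2^{-L}+h)^\beta)$ at level $L$, for targets of any H\"older smoothness $\beta$. Here $h$ is a radius at which every ball contains $n\lambda$ samples. The points need no separation. They may fill a Lipschitz domain, a self-similar fractal or, if $\lambda$ is not super-polynomially small, a smooth manifold. For noisy samples of intrinsic dimension $d$ we obtain the minimax risk $n^{-2\beta/(2\beta+d)}$, with no logarithmic factor, at all sufficiently deep levels. This includes the limit, which interpolates the noisy labels. A one-pass version with sub-sampled landmarks has the same rate. We also show that a fixed ridge requires a geometric hypothesis, and that a geometrically decreasing ridge works for every point cloud.
\end{abstract}

\section{Introduction}
A Gaussian kernel sees a function at a single scale. The Laplacian pyramid (LP) \cite{BA,RC} avoids choosing that scale: it starts with a wide kernel and lets narrower kernels correct what is left. Oslandsbotn, Kereta, Naumova, Freund and Cloninger \cite{OKNFC} used kernel ridge regression (KRR) for the corrections, and built the streaming algorithm \textsf{StreaMRAK} on this scheme.

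Their convergence theorem \cite[Thms.~5.4 and 5.5]{OKNFC} states that level $l$ multiplies the norm of the training residual by at most
\begin{equation}\label{eq:old}
1-\varepsilon(l)=\frac{n\lambda}{n\lambda+\sigma_{l,n}},
\end{equation}
where $\sigma_{l,n}$ is the smallest eigenvalue of the kernel matrix. It then bounds $\sigma_{l,n}$ from below, using the ambient dimension and the smallest distance between two samples. Since $\sigma_{l,n}\le1$, the product of these factors over levels $0,\dots,L$ is at least $1-(L+1)/(n\lambda)$, however the eigenvalues are estimated. When $n\lambda$ is a power of $n$, as it is in statistical use, \eqref{eq:old} therefore says almost nothing about the first $O(\log n)$ levels. It also says nothing about new points. The generalization error, in particular under sub-sampling, is left open in \cite[Section~7]{OKNFC}.

This paper gives a convergence theorem for those levels, and derives the generalization error from it.

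\subsection{Setting}
The inputs $x_1,\dots,x_n$ lie in a compact set $\CX\subset\R^D$, and the labels are $y_i=f(x_i)+\varepsilon_i$. Given the inputs, the noise variables are centered and uncorrelated, with variance at most $\sigma^2$. The target $f:\R^D\to\R$ belongs to the H\"older space $C^\beta$ for some $\beta>0$. That is, its derivatives up to order $m=\lceil\beta\rceil-1$ are bounded, and those of order $m$ are H\"older with exponent $\beta-m$. We denote the norm by $\|f\|_\beta$.

Throughout, $M$ is either $\R^D$ or a compact $C^\infty$ submanifold of $\R^D$, of positive dimension and without boundary. It is not known to the algorithm.

\begin{definition}[Thickness]
A compact set $\CX\subset M$ is $\kappa$-thick down to scale $h\ge0$ if the following holds. For every $x\in\CX$, every unit vector $v\in T_xM$ and every $r\in(0,1]$ with $r\ge h$, there is $x'\in\CX\cap\CB(x,r)$ with $|v\cdot(x'-x)|\ge\kappa r$.
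\end{definition}

For $M=\R^D$ and $h=0$ this is the non-flatness condition from the theory of Markov's polynomial inequality \cite{JSW}. Three examples are thick down to scale $0$ for some $\kappa>0$. The first is the closure of a bounded Lipschitz domain, by the interior cone property. The second is a compact manifold $\CX=M$. The third is a self-similar set that lies in no hyperplane, because each of its balls contains a similar copy of it of comparable size. For $h>0$, the set $\CX$ may be the finite point cloud itself.

\begin{definition}[Regular distribution]
A probability measure $\mu$ on $\CX$ is $d$-regular, with $d>0$, if $c_0r^d\le\mu(\CB(x,r))\le C_0r^d$ for all $x\in\CX$ and $0<r\le1$.
\end{definition}

\subsection{Contribution and comparison to related work}
There are three contributions.
\begin{enumerate}[label=(C\arabic*)]
\item Convergence of LP-KRR with every order, for a fixed ridge and bandwidth ratio $2$, with no separation assumption (Thm.~\ref{thm:main}).
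\item The minimax generalization rate, without logarithms and without early stopping (Thm.~\ref{thm:risk}), and the same rate in one pass with landmarks (Thm.~\ref{thm:stream}).
\item Lower bounds that explain the hypotheses (Prop.~\ref{prop:lower}), and the critical ridge decay for arbitrary point clouds (Thm.~\ref{thm:decay}).
\end{enumerate}

The closest predecessor of (C1), besides \cite{OKNFC}, is Leeb's analysis of the pyramid of kernel smoothers \cite{Leeb}. Its contraction estimate applies once the bandwidth is below the separation distance. In scattered data approximation, Wendland \cite{W10} proved convergence of multilevel interpolation and penalized least squares; see \cite{Kempf,AIMW} for recent developments. That theory uses kernels with Sobolev native spaces, whose smoothness caps the order it gives, and it requires a sufficiently small refinement ratio. For Gaussians, Hubbert and Levesley \cite{HL} treat multilevel quasi-interpolation of periodic functions on grids.

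From \cite{W10} we take the idea of contracting a norm that changes with the level. Our local estimate is in the spirit of sampling inequalities \cite{WR}, and it uses Bargmann's norm \cite{Bar}. The new ingredient is the choice of norm. It measures the Taylor series of the error only near the data, and only modulo polynomials that almost vanish on $\CX$. In this norm, a level at which balls have mass much larger than $\lambda$ contracts by an arbitrarily small factor.

For (C2), Hamm and Steinwart \cite{HS} bound the risk of clipped single-bandwidth Gaussian KRR by $n^{-2\beta/(2\beta+d)}\log^{D+1}n$, or with $\log^{d+1}n$ on manifolds. Their assumption on $\mu$, a bound on covering numbers, is weaker than ours. Interpolating estimators with minimax rates were built from singular kernels in \cite{BRT,CST}. Haas et al.\ \cite{HHLS} reach the optimal rate up to $\log^2n$ by adding a spike to a Sobolev kernel. Allerbo \cite{All} observed benign overfitting when the bandwidth of kernel gradient descent decreases to zero, and proved a bound that does not give a rate. Here the spikes are produced by the unmodified pyramid. Our handling of sampling and landmarks follows \cite{RCR}. The upper bound in Thm.~\ref{thm:decay} is a variable-norm version of iterated Tikhonov regularization \cite{HG}.

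\subsection{Organization of the paper}
Section~\ref{sec:kernel} defines the estimators, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:outlook} lists what remains open. Appendix~\ref{app:prep} collects preparatory material and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\CB(x,r)$ for the closed ball, and $\|g\|_\mu$ for the $L^2(\mu)$ norm. The empirical measure is $\nu=n^{-1}\sum_i\delta_{x_i}$. Lengths are scaled so that the initial bandwidth is $1$, and $r_l=2^{-l}$. The positive constants $c,C$ may change from line to line. Entire functions and polynomials are always real on $\R^D$.

\section{Kernel methods}\label{sec:kernel}
\subsection{The Laplacian pyramid}
Let $\CH_l$ be the reproducing kernel Hilbert space on $\R^D$ of $k_l(x,x')=\exp(-|x-x'|^2/(2r_l^2))$. A level is specified by a probability measure $\nu_l$ on $\CX$, a ridge $\lambda_l\in(0,1]$ and a closed subspace $\CS_l\subset\CH_l$. Its regression operator is the linear map
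\[
P_lg=\operatorname*{argmin}_{s\in\CS_l}\ \|g-s\|_{\nu_l}^2+\lambda_l\|s\|_{\CH_l}^2 .
\]
The normal equations, and comparison with $s=0$, give
\begin{equation}\label{eq:normal}
\|P_lg\|_{\nu_l}^2+\lambda_l\|P_lg\|_{\CH_l}^2=\langle g,P_lg\rangle_{\nu_l}\le\|g\|_{\nu_l}^2,
\qquad \|g-P_lg\|_{\nu_l}\le\|g\|_{\nu_l}.
\end{equation}
Starting from $\fh{-1}=0$, the pyramid is
\begin{equation}\label{eq:LP}
\fh{l}=\fh{l-1}+s^{(l)},\qquad s^{(l)}=P_l\big(f-\fh{l-1}\big)+\xi_l .
\end{equation}
Here $\xi_l\in\CS_l$ is the result of the same regression applied to the noise variables, so that $s^{(l)}$ is the fit to the observed residuals. Without noise, $\xi_l=0$.

By \emph{LP-KRR} we mean the choice $\nu_l=\nu$, $\lambda_l=\lambda$ and $\CS_l=\CH_l$. This is exactly the estimator in \cite[Thms.~5.4 and 5.5]{OKNFC}. The noise-free pyramid with $\nu_l=\mu$ and $\CS_l=\CH_l$ is said to be \emph{driven by} $\mu$.

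\subsection{A streaming pyramid}\label{sec:stream}
Fix an integer $j\ge2$ and batch sizes $n_l$. Level $l$ reads $2n_l$ fresh samples. Among the first $n_l$, a point is kept as a landmark if it is farther than $r_{l+j}$ from all points kept so far at this level. This is the separation rule of a cover tree. The space $\CS_l$ is spanned by the functions $k_l(\cdot,\tilde x)$, where $\tilde x$ runs over the landmarks. The other $n_l$ samples define $\nu_l$. As in \cite{OKNFC}, each of them is added to the normal equations and then discarded.

\section{Analysis}\label{sec:analysis}
\subsection{Convergence of LP-KRR}
\begin{theorem}\label{thm:main}
Let $\beta,K,h>0$, and let $\CX\subset M$ be $\kappa$-thick down to scale $h$. Suppose that every ball $\CB(x,h)$ with $x\in\CX$ contains at least $n\lambda$ training points. If $M\ne\R^D$, suppose also that $\lambda\ge(2^{-L}+h)^K$. Then LP-KRR with labels $y_i=f(x_i)$ satisfies
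\[
\big\|f-\fh{L}\big\|_\nu\le C\,\|f\|_\beta\,\big(2^{-L}+h\big)^\beta ,
\]
where $C$ depends only on $M$, $\kappa$, $\beta$ and $K$.
\end{theorem}

The estimator does not depend on $\beta$, so it has all orders at once. The points may cluster or coincide. For a cloud in a cube, one can take for $h$ the largest distance from a point of the cube to its $\lceil n\lambda\rceil$-th nearest sample.

For well-spread $d$-dimensional data $h\asymp\lambda^{1/d}$, and the residual falls to $O(\lambda^{\beta/d})$ within $O(\log(1/\lambda))$ levels. By comparison, \eqref{eq:old} needs of order $n\lambda$ levels to gain a factor $2$. A single KRR step with the same ridge leaves a residual of at least $\lambda\|f\|_\nu/(1+\lambda)$, whatever its bandwidth. The two convergence theorems can also be combined: the bound above at level $L$ may be multiplied by the factors \eqref{eq:old} of all later levels.

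\subsection{Generalization error}
In this subsection $\CX\subset M$ is $\kappa$-thick down to scale $0$, and the inputs are i.i.d.\ from a $d$-regular measure $\mu$ on $\CX$. Constants depend only on $M,\kappa,\beta,d,c_0,C_0$.

\begin{theorem}\label{thm:risk}
For every $\lambda\in(0,1]$, LP-KRR satisfies
\[
\E\sup_{L:\ 2^{-Ld}\le\lambda}\big\|f-\fh{L}\big\|_\mu^2
\le C\Big(\|f\|_\beta^2\,\lambda^{2\beta/d}+\frac{\sigma^2}{n\lambda}+\big(\|f\|_\beta^2+\sigma^2\big)\lambda^{-3}e^{-n\lambda/10}\Big).
\]
Almost surely, $\fh{L}$ converges pointwise and in $L^2(\mu)$ to a function $\fh{\infty}$ with $\fh{\infty}(x_i)=y_i$ for all $i$. In particular, for $\lambda=n^{-d/(2\beta+d)}$ and every $L$ with $\log_2(n)/(2\beta+d)\le L\le\infty$,
\[
\E\big\|f-\fh{L}\big\|_\mu^2\le C\big(\|f\|_\beta^2+\sigma^2\big)\,n^{-2\beta/(2\beta+d)} .
\]
\end{theorem}

So the depth needs no tuning, and the ridge is the only parameter. The rate is minimax for Gaussian noise, by the usual argument. With $\rho=n^{-1/(2\beta+d)}$, place of order $\rho^{-d}$ disjoint bumps of radius $\rho$ and height $c\rho^\beta$ at points of $\CX$. Each has squared norm of order $1/n$, and Assouad's lemma \cite{Tsy} gives the lower bound $c\rho^{2\beta}$.

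\begin{theorem}\label{thm:stream}
There are constants $j$ and $\tau>0$ with the following property. Let $B\ge1$, and run the streaming pyramid with $\lambda_l=\tau2^{-ld}$ and $n_l=\lceil B2^{l(2\beta+d)}\rceil$. With probability at least $1-Ce^{-cB}$ over the inputs, for all $L\ge0$,
\[
\E\Big[\big\|f-\fh{L}\big\|_\mu^2\ \Big|\ \text{inputs}\Big]\le C\big(\|f\|_\beta^2+\sigma^2/B\big)\,(B/n)^{2\beta/(2\beta+d)},
\]
where $n$ is the number of samples read by the end of level $L$. The total number of landmarks is at most $Cn^{d/(2\beta+d)}$.
\end{theorem}

The length of the stream need not be known in advance.

\subsection{The roles of the geometry and the ridge}
We state the remaining results for pyramids driven by a measure. For fixed $L$, the lower bounds also hold, up to a factor $2$, for all large enough i.i.d.\ clouds from that measure (Appendix~\ref{app:lower}).

\begin{proposition}\label{prop:lower}
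Let $\beta>0$ and $\lambda_l=\lambda\in(0,1]$. In each case below there is $f$ with $\|f\|_\beta\le1$ such that the bound holds for all $L$, with $c>0$ independent of $\lambda$.
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ is uniform on $[0,1]^D$, then $\|f-\fh{L}\|_\mu\ge c\lambda^{\beta/D}$.
\item There is a $3$-regular measure $\mu$ in $\R^7$, depending on $\lambda$ but with absolute constants $c_0,C_0$, for which $\|f-\fh{L}\|_\mu\ge c\,(\log(2/\lambda))^{-\beta}$.
\end{enumerate}
\end{proposition}

By (a), the term $h^\beta$ in Thm.~\ref{thm:main} is sharp. By (b), dimension and mass bounds alone give no power of $h$ at all. The example consists of two sheets at distance of order $\sqrt\lambda$. Coarse levels fit the target with a steep slope across the sheets, and fine levels are too heavily penalized to undo it. A decreasing ridge repairs this.

\begin{theorem}\label{thm:decay}
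Let $\lambda_l=2^{-\gamma l}$ with $\gamma>D+2\beta$. For every probability measure $\mu$ on $\CB(0,1)$, and so for every point cloud in that ball, the pyramid driven by $\mu$ satisfies
\[
\big\|f-\fh{L}\big\|_\mu\le C(D,\beta,\gamma)\,\|f\|_\beta\,2^{-\beta L}\qquad\text{for all }L\ge0 .
\]
If $0\le\gamma<D+2\beta$, no such constant exists.
\end{theorem}

\section{Outlook}\label{sec:outlook}
Three questions are not settled here.
\begin{enumerate}[label=(O\arabic*)]
\item The constants in Thms.~\ref{thm:main}--\ref{thm:stream} come from a compactness argument and are not explicit.
\item Thm.~\ref{thm:stream} keeps a full net of landmarks and solves each system exactly. It does not cover the damping rule of \textsf{StreaMRAK}, its further thinning of the landmarks, or its early-stopped solver.
\item The radius $h$ in Thm.~\ref{thm:main} is a worst case over $\CX$. A local radius would be preferable when the dimension varies across the domain.
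\end{enumerate}

\appendix
\section{Preparatory material}\label{app:prep}
\subsection{Gaussian spaces}
For an entire function $g$, a center $u\in\R^D$ and $t>0$, define
\begin{equation}\label{eq:fock}
F_t(g,u)^2=\sum_{\alpha}\frac{t^{|\alpha|}}{\alpha!}\,|\partial^\alpha g(u)|^2
=(\pi t)^{-D}\int_{\mathbb C^D}|g(u+z)|^2e^{-|z|^2/t}\,dz .
\end{equation}
The second equality is the orthogonality of monomials \cite{Bar}. Clearly $F_t$ increases with $t$. Cauchy--Schwarz in the Taylor series gives
\begin{equation}\label{eq:point}
|g(u+z)|\le F_t(g,u)\,e^{|z|^2/(2t)},\qquad z\in\mathbb C^D .
\end{equation}
By \cite[Thm.~10.12]{W04}, $\CH_l$ consists of the continuous $g\in L^2(\R^D)$ for which
\begin{equation}\label{eq:rkhs}
\|g\|_{\CH_l}^2=(2\pi r_l^2)^{-D/2}(2\pi)^{-D}\int|\hat g(\omega)|^2e^{r_l^2|\omega|^2/2}\,d\omega
=(2\pi r_l^2)^{-D/2}\int_{\R^D}F_{r_l^2/2}(g,u)^2\,du
\end{equation}
is finite. These functions are entire, and the last equality follows by expanding the exponential.

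Let $p_l(z)=(2\pi r_l^2)^{-D/2}\exp(-z\cdot z/(2r_l^2))$ be the Gaussian density. It can be used to glue local functions into one element of $\CH_l$.

\begin{lemma}\label{lem:glue}
Let $(g_u)_{u\in U}$ be a measurable family of entire functions, with $U\subset\R^D$, and let $w(z)=\int_Up_l(z-u)g_u(z)\,du$. If the right side below is finite, then $w\in\CH_l$ and
\[
\|w\|_{\CH_l}^2\le C(D)\,r_l^{-D}\int_UF_{3r_l^2/2}(g_u,u)^2\,du .
\]
\end{lemma}
\begin{proof}
Rescale to $r_l=1$, and put $a(u)=F_{3/2}(g_u,u)\mathbf 1_U(u)$. By \eqref{eq:point}, the integral converges locally uniformly on $\mathbb C^D$, and
\[
|w(x+iy)|\le Ce^{5|y|^2/6}\,\big(e^{-|\cdot|^2/6}*a\big)(x).
\]
By \eqref{eq:fock} and Young's inequality,
\[
\int F_{1/2}(w,u)^2\,du=C\iint|w(x+iy)|^2e^{-2|y|^2}\,dx\,dy\le C\|a\|_{L^2}^2\int e^{-|y|^2/3}\,dy .
\]
Now use \eqref{eq:rkhs}.
\end{proof}

We also decompose the target. Fix a real Schwartz function $\varphi$ whose Fourier transform is supported in $\CB(0,1)$ and equals $1$ near $0$. Put $f_l=f*r_l^{-D}\varphi(\cdot/r_l)$ for $l\ge0$, $f_{-1}=0$, and $\Delta_l=f_l-f_{l-1}$. All moments of $\varphi$ of positive order vanish. Taylor's formula, and Bernstein's inequality $\|\partial^\alpha\Delta_l\|_\infty\le r_l^{-|\alpha|}\|\Delta_l\|_\infty$, give
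\begin{equation}\label{eq:LPdec}
\|f-f_l\|_\infty+\|f-f_{l-1}\|_\infty+\sup_uF_{r_l^2/2}(\Delta_l,u)\le C\|f\|_\beta\,r_l^\beta,\qquad l\ge0 .
\end{equation}

\subsection{One regression step}
Given a reference probability measure $\mu$ on $\CX$, write $[w]_l^2=\|w\|_\mu^2+\lambda_l\|w\|_{\CH_l}^2$. We use three hypotheses on level $l$, the first with a parameter $\eta\in(0,1)$.
\begin{enumerate}[label=(H\arabic*)]
\item $\mu(\CB(x,\eta r_l))\ge\lambda_l$ for all $x\in\CX$.
\item $\frac12[w]_l^2\le\|w\|_{\nu_l}^2+\lambda_l\|w\|_{\CH_l}^2\le2[w]_l^2$ for all $w\in\CH_l$.
\item $\|w\|_\mu^2\le\lambda_l\|w\|_{\CH_l}^2$ for all $w\in\CH_l$ orthogonal to $\CS_l$.
\end{enumerate}
Note that (H2) is trivial if $\nu_l=\mu$, and (H3) is trivial if $\CS_l=\CH_l$.

\begin{lemma}\label{lem:step}
Under (H2) and (H3), $[P_lg]_l\le\sqrt2\,\|g\|_{\nu_l}$ for all $g$, and $[w-P_lw]_l\le6\sqrt{\lambda_l}\,\|w\|_{\CH_l}$ for all $w\in\CH_l$.
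\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:normal} and (H2). Let $\Pi$ be the orthogonal projection of $\CH_l$ onto $\CS_l$. Comparing $P_lw$ with $\Pi w$,
\[
\|w-P_lw\|_{\nu_l}^2+\lambda_l\|P_lw\|_{\CH_l}^2\le2[w-\Pi w]_l^2+\lambda_l\|w\|_{\CH_l}^2\le5\lambda_l\|w\|_{\CH_l}^2 .
\]
Hence $\|w-P_lw\|_{\CH_l}\le(1+\sqrt5)\|w\|_{\CH_l}$, and (H2) gives the second claim.
\end{proof}

\begin{lemma}\label{lem:random}
Let $\nu_l$ be the empirical measure of $n$ i.i.d.\ points from $\mu$, and write $\lambda=\lambda_l$. Then (H2) fails with probability at most $16\lambda^{-1}e^{-n\lambda/10}$. Moreover, $Z_l^2:=\|\xi_l\|_{\nu_l}^2+\lambda\|\xi_l\|_{\CH_l}^2$ satisfies $\E[Z_l^2\mid\text{inputs}]\le\sigma^2/(n\lambda)$.
\end{lemma}
\begin{proof}
We use \cite[Thm.~7.7.1]{Tropp}. It states that independent centered Hermitian matrices with $\|W_i\|\le b$ and $\sum\E W_i^2\preceq V$ satisfy, for $v=\|V\|$ and $t\ge\sqrt v+b/3$,
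\[
\mathbb P\Big(\lambda_{\max}\Big(\sum W_i\Big)\ge t\Big)\le4\,\frac{\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
Let $\Sigma_l=\int k_l(\cdot,x)\otimes k_l(\cdot,x)\,d\mu(x)$, let $\phi_i=(\Sigma_l+\lambda)^{-1/2}k_l(\cdot,x_i)$, and let $W_i=n^{-1}(\phi_i\otimes\phi_i-\E\,\phi_i\otimes\phi_i)$. Then (H2) holds if $\|\sum W_i\|\le1/2$. We have $\|\phi_i\|^2\le1/\lambda$ and $\E\,\phi_i\otimes\phi_i\preceq I$. So $b=1/(n\lambda)$ is admissible, and $\sum\E W_i^2$ has norm at most $b$ and trace at most $b/\lambda$. Raising its top eigenvalue to $b$ gives $V$ with $v=b$ and $\operatorname{tr}V/v\le2/\lambda$. Apply the inequality with $t=1/2$ to the finite-dimensional compressions of $\pm W_i$, and let the dimension increase. This is allowed if $n\lambda\ge10$; otherwise the claim is trivial.

For the noise, let $\mathbf K$ be the Gram matrix of the reproducing kernel of $\CS_l$, whose diagonal entries are at most $1$. The normal equations give $Z_l^2=n^{-1}\varepsilon^\top\mathbf K(\mathbf K+n\lambda)^{-1}\varepsilon$. The matrix in this form is positive semidefinite, with trace at most $\operatorname{tr}\mathbf K/(n\lambda)\le1/\lambda$.
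\end{proof}

\section{Proofs}\label{app:proofs}
\subsection{A local inequality}
For a polynomial $q$, put $|q|_{r,u}=\sup_{x\in\CX}|q(x)|\,e^{-|x-u|/r}$. The next lemma says that, modulo a polynomial that is negligible on $\CX$, halving the scale makes the Taylor series of a function small compared with its previous size and its values on the data.

\begin{lemma}\label{lem:local}
For all $\epsilon,R,K>0$ there is $\eta\in(0,1)$, depending only on these numbers, $M$ and $\kappa$, with the following property. Let $0<r\le\eta$, and let $\CX\subset M$ be $\kappa$-thick down to scale $\eta r$. Let $\mu$ be a probability measure on $\CX$ with $\mu(\CB(x,\eta r))\ge\lambda>0$ for all $x\in\CX$, and let $\operatorname{dist}(u,\CX)\le Rr$. Then for every entire $g$ there is a polynomial $q$ with
\begin{equation}\label{eq:local}
F_{3r^2/2}(g-q,u)+r^{-K}|q|_{r,u}\le\epsilon\Big(F_{2r^2}(g,u)+\lambda^{-1/2}\|g\mathbf 1_{\CB(u,(R+1)r)}\|_\mu\Big).
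\end{equation}
If $M=\R^D$, one can take $q=0$.
\end{lemma}

\begin{proof}
Suppose not. Then there are counterexamples $(\CX_i,\mu_i,\lambda_i,r_i,u_i,g_i)$ with $\eta_i\to0$; within this proof, $r_i\le\eta_i$ denotes the radius of the $i$-th counterexample. The bracket in \eqref{eq:local} is finite and nonzero for each of them, so we may normalize it to $1$. Choose $x_i\in\CX_i$ with $|x_i-u_i|\le Rr_i$, and rescale:
\[
G_i(z)=g_i(u_i+r_iz),\qquad Y_i=(\CX_i-u_i)/r_i,\qquad a_i=(x_i-u_i)/r_i .
\]

\emph{Limits.} By \eqref{eq:point}, $|G_i(z)|\le e^{|z|^2/4}$. By Montel's theorem, along a subsequence $G_i\to G$ locally uniformly on $\mathbb C^D$. Since $1/2<2/3$, dominated convergence in \eqref{eq:fock} gives $F_{3/2}(G_i-G,0)\to0$. Passing to a further subsequence, $a_i\to a$ with $|a|\le R$, and the functions $\operatorname{dist}(\cdot,Y_i)$ converge locally uniformly to $\operatorname{dist}(\cdot,Y)$ for a closed set $Y\ni a$. If $M$ is compact, we also arrange $x_i\to x_*$ and put $T=T_{x_*}M$. Otherwise put $T=\R^D$. Since $r_i\to0$, we have $Y\subset a+T$.

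Thickness passes to the limit. Indeed, let $y\in Y$, let $v\in T$ be a unit vector and let $0<\rho\le1$. Approximate $y$ by points of $Y_i$, and $v$ by unit tangent vectors at the corresponding points of $\CX_i$. Thickness at the radius $\rho r_i$, which is at least $\eta_ir_i$ for large $i$, yields in the limit
\begin{equation}\label{eq:thickY}
y'\in Y\cap\CB(y,\rho)\quad\text{with}\quad|v\cdot(y'-y)|\ge\kappa\rho .
\end{equation}
In particular, $Y$ has no isolated points.

\emph{$G$ vanishes on $a+T$.} Let $Y^\circ=\{y\in Y:|y|<R+1\}$, and suppose that $G(y)\neq0$ for some $y\in Y^\circ$. Then $|G_i|\ge c>0$ for large $i$ on a fixed open ball $O\subset\CB(0,R+1)$ around $y$. For any $m$, the ball $O$ contains $m$ distinct points of $Y$. So for large $i$ it contains $m$ disjoint balls of radius $\eta_i$ centered in $Y_i$, each of rescaled mass at least $\lambda_i$. The normalization gives $mc^2\le1$, which is false for large $m$. Thus $G=0$ on $Y^\circ$.

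If a smooth real function $H$ vanishes on $Y^\circ$, so does its gradient $\nabla_TH$ along $T$. To see this, apply \eqref{eq:thickY} with $v$ in the direction of $\nabla_TH(y)$. Taylor's formula gives $\kappa\rho\,|\nabla_TH(y)|=O(\rho^2)$ as $\rho\to0$. By induction, all derivatives of $G$ along $T$ vanish at $a\in Y^\circ$. Since $G$ is entire, $G=0$ on $a+T$.

If $M=\R^D$, then $G=0$, so \eqref{eq:local} holds with $q=0$ for large $i$. This is the desired contradiction.

\emph{Construction of $q$ for compact $M$.} The Taylor polynomials of $G$ at $a$ vanish on $a+T$. Apply Cauchy's estimate to $\zeta\mapsto G(a+\zeta(z-a))$ on the circle $|\zeta|=1.1$. It shows that these polynomials are all bounded by $C\exp((1.1|z|+2.1R)^2/4)$. As $1.1^2/2<2/3$, they converge to $G$ in $F_{3/2}(\cdot,0)$ by dominated convergence. Fix one of them, $Q$, with $F_{3/2}(G-Q,0)<\epsilon/2$.

Choose $\psi_k\in C_c^\infty(\R^D)$ that vanish on $M$ and whose gradients at $x_*$ form a basis of $T^\perp$. Since $Q$ vanishes on $a+T$, we can write $Q=\sum_k\ell_kQ_k$ with polynomials $Q_k$ and $\ell_k(z)=\nabla\psi_k(x_*)\cdot(z-a)$. Fix an integer $m>K$. Let $\ell_{k,i}$ be the Taylor polynomial of degree $m$ at $a_i$ of the function $z\mapsto r_i^{-1}\psi_k(u_i+r_iz)$. This function vanishes on $Y_i$, and its derivatives of order $b\ge1$ are uniformly $O(r_i^{b-1})$. Hence $\ell_{k,i}\to\ell_k$ coefficientwise, and $|\ell_{k,i}(z)|\le Cr_i^m|z-a_i|^{m+1}$ on $Y_i$. So $Q^{(i)}=\sum_k\ell_{k,i}Q_k$ satisfies
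\[
F_{3/2}(G_i-Q^{(i)},0)\to F_{3/2}(G-Q,0)<\epsilon/2,\qquad r_i^{-K}\sup_{z\in Y_i}|Q^{(i)}(z)|\,e^{-|z|}\le Cr_i^{m-K}\to0 .
\]
Undoing the scaling gives a polynomial that satisfies \eqref{eq:local} for large $i$, a contradiction.
\end{proof}

\subsection{The contraction estimate}
The first three theorems follow from one deterministic statement.

\begin{proposition}\label{prop:master}
Given $M,\kappa,\beta,K$, there is $\eta\in(0,1)$ with the following property. Let $\tau\in(0,1]$, let $\lambda_0\ge\dots\ge\lambda_L$, and let $\CX\subset M$ be $\kappa$-thick down to scale $\eta r_L$. Assume (H1)--(H3) for $0\le l\le L$. If $M\ne\R^D$, assume $\lambda_L\ge\tau r_L^K$. Then, with $C=C(M,\kappa,\beta,K,\tau)$,
\[
\big\|f-\fh{L}\big\|_\mu+\big\|f-\fh{L}\big\|_{\nu_L}\le C\|f\|_\beta\,r_L^\beta+C\sum_{l=0}^L2^{-(\beta+1)(L-l)}[\xi_l]_l .
\]
\end{proposition}

\begin{proof}
Let $\theta\in(0,1/2]$; it is fixed in Step 4 in terms of $D$ and $\beta$. Choose $R$ so that the standard Gaussian on $\R^D$ has mass at most $\theta$ outside $\CB(0,R)$. Choose $0<\epsilon\le e^{-R-1}$, small in terms of $D,R,\theta$ as required in Step 3. Put $K'=K+1+\log_2(1/\epsilon)$, and take $\eta$ from Lemma~\ref{lem:local} for $(\epsilon,R,K')$. \emph{In Steps 1--3 every constant $C$ depends on $D$ only.}

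\emph{Step 1: the norms.} Put
\[
A_l=\lambda_L^{-1/2}\epsilon^{-(L-l)},\qquad U_l=\{u:\operatorname{dist}(u,\CX)\le Rr_l\}.
\]
Then $A_l\ge\lambda_l^{-1/2}$, $A_l=\epsilon A_{l-1}$ and $U_l\subset U_{l-1}$. For entire $g$, define
\begin{align*}
N_l(g,u)&=\inf_q\big\{F_{r_l^2/2}(g-q,u)+A_l|q|_{r_l,u}\big\},&
J_l(g)^2&=\lambda_lr_l^{-D}\int_{U_l}N_l(g,u)^2\,du,\\
N_l'(g,u)&=\inf_q\big\{F_{3r_l^2/2}(g-q,u)+A_l|q|_{r_l,u}\big\},&
J_l'(g)^2&=\lambda_lr_l^{-D}\int_{U_l}N_l'(g,u)^2\,du .
\end{align*}
The infima run over polynomials. Polynomials with rational coefficients suffice, so the integrands are measurable. The quantity that will contract is the seminorm
\[
V_l(g)=\|g\|_\mu+\|g\|_{\nu_l}+J_l(g).
\]
Since $r_{l-1}^2/2=2r_l^2$, we have $N_l\le N_l'\le N_{l-1}$. Therefore
\begin{equation}\label{eq:mono}
J_l\le J_l'\le2^{D/2}J_{l-1}.
\end{equation}
Taking $q=0$, and using \eqref{eq:rkhs} and (H2), gives
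\begin{equation}\label{eq:VH}
J_l(w)\le C\sqrt{\lambda_l}\,\|w\|_{\CH_l},\qquad V_l(w)\le C[w]_l\qquad(w\in\CH_l).
\end{equation}

\emph{Step 2: one level.} We claim that, whenever $J_l'(g)<\infty$,
\begin{equation}\label{eq:onelevel}
V_l(g-P_lg)\le C\big(\theta\|g\|_\mu+J_l'(g)\big).
\end{equation}
Fix any $J>J_l'(g)$. For each $u\in U_l$, let $q_u$ be the first rational polynomial, in a fixed enumeration, that attains $N'_l(g,u)$ up to a small tolerance. The choice is measurable. Since $U_l$ is bounded, we can choose the tolerance so that
\[
\lambda_lr_l^{-D}\int_{U_l}\big(F_{3r_l^2/2}(g-q_u,u)+A_l|q_u|_{r_l,u}\big)^2du\le J^2 .
\]
Define
\[
w(z)=\int_{U_l}p_l(z-u)\,(g-q_u)(z)\,du,\qquad\chi(x)=\int_{U_l}p_l(x-u)\,du .
\]
Lemma~\ref{lem:glue} gives $\sqrt{\lambda_l}\|w\|_{\CH_l}\le CJ$. For $x\in\CX$ we have $1-\theta\le\chi(x)\le1$, because $\CB(x,Rr_l)\subset U_l$. By Cauchy--Schwarz, also for $x\in\CX$,
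\[
|w(x)-\chi(x)g(x)|\le\int_{U_l}p_l(x-u)\,e^{|x-u|/r_l}\,|q_u|_{r_l,u}\,du\le CA_l^{-1}\lambda_l^{-1/2}J\le CJ .
\]
Put $v=g-w$. On $\CX$ we thus have
\[
|w|\le|g|+CJ,\qquad|v|\le\theta|g|+CJ,\qquad|v|\le2\theta|w|+CJ,
\]
where the last bound uses $\chi\ge1/2$. The first bound and (H2) give $\|w\|_{\nu_l}\le\sqrt2[w]_l\le C(\|g\|_\mu+J)$. The second bound then controls $\|v\|_\mu$, and the third controls $\|v\|_{\nu_l}$. Moreover, $J_l(v)\le J_l(g)+J_l(w)\le CJ$ by \eqref{eq:mono} and \eqref{eq:VH}. Hence
\[
V_l(v)\le C(\theta\|g\|_\mu+J).
\]
Now $g-P_lg=(w-P_lw)+v-P_lv$. By \eqref{eq:VH} and Lemma~\ref{lem:step},
\[
V_l(g-P_lg)\le C\sqrt{\lambda_l}\,\|w\|_{\CH_l}+V_l(v)+C\|v\|_{\nu_l}\le C(\theta\|g\|_\mu+J).
\]
Letting $J$ decrease to $J_l'(g)$ proves \eqref{eq:onelevel}.

\emph{Step 3: good levels.} Call a level $1\le l\le L$ \emph{good} if $l\ge L/2$ and $r_l\le\min(\eta,\sqrt\tau)$. If $M\ne\R^D$, a good level satisfies
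\[
A_l\le\tau^{-1/2}\,2^{LK/2}\,\epsilon^{-l}\le r_l^{-K'} .
\]
Let $l$ be good, let $u\in U_l$, and write $\CB_u=\CB(u,(R+1)r_l)$. Given a polynomial $q_0$, apply Lemma~\ref{lem:local} to $g-q_0$, and use $q_0+q$ in the definition of $N_l'$. If $M=\R^D$, then $q=0$ and no bound on $A_l$ is needed. Since $\lambda_l^{-1/2}\|q_0\mathbf 1_{\CB_u}\|_\mu\le e^{R+1}A_l|q_0|_{r_l,u}$, we get
\[
N_l'(g,u)\le\epsilon F_{2r_l^2}(g-q_0,u)+\epsilon\lambda_l^{-1/2}\|g\mathbf 1_{\CB_u}\|_\mu+(1+\epsilon e^{R+1})A_l|q_0|_{r_l,u}.
\]
The last term is at most $2\epsilon A_{l-1}|q_0|_{r_{l-1},u}$. Taking the infimum over $q_0$ yields
\[
N_l'(g,u)\le2\epsilon N_{l-1}(g,u)+\epsilon\lambda_l^{-1/2}\|g\mathbf 1_{\CB_u}\|_\mu .
\]
By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int\|g\mathbf 1_{\CB_u}\|_\mu^2\,du\le C(R+1)^Dr_l^D\,\|g\|_\mu^2 .
\end{equation}
Hence $J_l'(g)\le C\epsilon(R+1)^{D/2}V_{l-1}(g)$. We choose $\epsilon$ so that this is at most $\theta V_{l-1}(g)$. Combining this with \eqref{eq:onelevel}, and using \eqref{eq:mono} at the other levels, we find $C_1=C_1(D)\ge1$ such that for $1\le l\le L$ and $V_{l-1}(g)<\infty$,
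\begin{equation}\label{eq:contract}
V_l(g-P_lg)\le c_l\,V_{l-1}(g),\qquad
c_l=\begin{cases}C_1\theta&\text{if $l$ is good},\\ C_1&\text{otherwise}.\end{cases}
\end{equation}

\emph{Step 4: summation.} Since $C_1$ does not depend on $\theta$, we may fix $\theta=(2^{\beta+1}C_1)^{-2}$. Among the levels $i+1,\dots,L$, at least half satisfy $l\ge L/2$. Only a bounded number of levels have $r_l>\min(\eta,\sqrt\tau)$. So
\begin{equation}\label{eq:prod}
\prod_{l=i+1}^Lc_l\le C\big(C_1\sqrt\theta\big)^{L-i}=C\,2^{-(\beta+1)(L-i)},\qquad0\le i\le L .
\end{equation}
Let $g_l=f_l-\fh{l}$, so that $g_{-1}=0$. By \eqref{eq:LP},
\[
g_l=(g_{l-1}-P_lg_{l-1})+\Delta_l-P_l(f-f_{l-1})-\xi_l .
\]
By (H1), $\mu(\CB_u)\ge\lambda_l$ for $u\in U_l$. So \eqref{eq:fubini} with $g=1$ gives $\lambda_lr_l^{-D}\operatorname{Vol}(U_l)\le C$, and \eqref{eq:LPdec} gives $V_l(\Delta_l)\le C\|f\|_\beta r_l^\beta$. The same bound holds for $V_l(P_l(f-f_{l-1}))$, by \eqref{eq:VH}, Lemma~\ref{lem:step} and \eqref{eq:LPdec}. Thus
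\[
V_l(g_l)\le c_lV_{l-1}(g_{l-1})+C\|f\|_\beta\,r_l^\beta+C[\xi_l]_l ,
\]
where the first term is absent for $l=0$. Iterate, and use \eqref{eq:prod} together with $\sum_{l\le L}2^{-(\beta+1)(L-l)}r_l^\beta\le2r_L^\beta$. The proposition follows because $f-\fh{L}=g_L+(f-f_L)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
Take $\eta$ from Prop.~\ref{prop:master}, and put $\rho=r_L+h$. By \eqref{eq:normal}, the training error is nonincreasing in the level and is at most $\|f\|_\infty$. This settles the case $h>\eta$. Otherwise, let $L'$ be the largest $l\le L$ with $\eta r_l\ge h$, so that $r_{L'}\le2\rho/\eta$. With $\mu=\nu$, hypotheses (H1)--(H3) hold up to level $L'$. If $M\neq\R^D$, then $\lambda\ge\rho^K\ge(\eta/2)^Kr_{L'}^K$. Prop.~\ref{prop:master} with $\tau=(\eta/2)^K$ gives
\[
\big\|f-\fh{L}\big\|_\nu\le\big\|f-\fh{L'}\big\|_\nu\le C\|f\|_\beta\,\rho^\beta .\tag*{\qed}
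\]

\subsection{Proof of Thm.~\ref{thm:risk}}
Take $\eta$ from Prop.~\ref{prop:master} with $K=d$, and write $e_l=f-\fh{l}$. Let $L_*$ be the largest $l\ge0$ with $c_0(\eta r_l)^d\ge\lambda$, or $L_*=-1$ if there is none. Then $\lambda^{1/d}\le r_{L_*}\le C\lambda^{1/d}$. In particular, every $L$ in the supremum satisfies $L\ge L_*$.

\emph{Levels up to $L_*$.} Let $\mathcal E$ be the event that (H2) holds for all $l\le L_*$. By Lemma~\ref{lem:random}, $\mathbb P(\mathcal E^c)\le C\lambda^{-2}e^{-n\lambda/10}$. On $\mathcal E$ we have $[\xi_l]_l\le\sqrt2Z_l$ for these levels. Prop.~\ref{prop:master} with $\tau=c_0(\eta/2)^d$ gives, on $\mathcal E$,
\begin{equation}\label{eq:early}
\|e_{L_*}\|_\mu+\|e_{L_*}\|_\nu\le C\|f\|_\beta\,\lambda^{\beta/d}+C\sum_{l=0}^{L_*}2^{-(L_*-l)}Z_l .
\end{equation}
If $L_*=-1$, then $\lambda\ge c$ and \eqref{eq:early} is trivial.

\emph{Levels beyond $L_*$.} Summing the upper mass bound over annuli gives $\sup_{x\in\CX}\int k_l(x,x')\,d\mu(x')\le Cr_l^d$. By Schur's test, the integral operator $T_l$ of $k_l$ on $L^2(\mu)$ has norm at most $Cr_l^d$. Equivalently,
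\begin{equation}\label{eq:schur}
\|w\|_\mu\le Cr_l^{d/2}\|w\|_{\CH_l},\qquad w\in\CH_l .
\end{equation}
By \eqref{eq:normal} and \eqref{eq:LP}, both $\sqrt\lambda\|s^{(l)}\|_{\CH_l}$ and $\|e_l\|_\nu$ are at most $\|e_{l-1}\|_\nu+Z_l$. So for $l>L_*$,
\[
\|s^{(l)}\|_\mu\le C\,2^{-d(l-L_*)/2}\Big(\|e_{L_*}\|_\nu+\sum_{L_*<i\le l}Z_i\Big).
\]
Summing over $l$ gives
\[
\sup_{L\ge L_*}\|e_L\|_\mu\le\|e_{L_*}\|_\mu+C\|e_{L_*}\|_\nu+C\sum_{l>L_*}2^{-d(l-L_*)/2}Z_l .
\]
Insert \eqref{eq:early}. The coefficients of the $Z_l$ have a bounded sum, so Minkowski's inequality and Lemma~\ref{lem:random} give the first two terms of the theorem.

\emph{The complement of $\mathcal E$, and the limit.} The norm of the observed residual never increases. Hence $\lambda\|s^{(l)}\|_{\CH_l}^2\le n^{-1}\sum_iy_i^2$ for all $l$. By \eqref{eq:schur},
\[
\Big(\sum_{l\ge0}\|s^{(l)}\|_\mu\Big)^2\le\frac{C}{n\lambda}\sum_iy_i^2 .
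\]
The conditional expectation of the right side is at most $C(\|f\|_\infty^2+\sigma^2)/\lambda$. Multiplying by $\mathbb P(\mathcal E^c)$ gives the third term of the theorem. The same display shows convergence in $L^2(\mu)$.

The inputs are almost surely distinct, so the kernel matrices tend to the identity as $l\to\infty$. The observed residuals then tend to zero by \eqref{eq:old}. The coefficients of $s^{(l)}$ in the functions $k_l(\cdot,x_i)$ are bounded in $l$, so the series also converges at every other point.\qed

\subsection{Proof of Thm.~\ref{thm:stream}}
Take $\eta$ from Prop.~\ref{prop:master} with $K=d$, and put $\tau=c_0\eta^d$. Then (H1) holds at every level.

Suppose that every point of $\CX$ lies within $3r_{l+j}\le r_l$ of a landmark of level $l$. A function $w\in\CH_l$ orthogonal to $\CS_l$ vanishes at the landmarks. By the mean value theorem, \eqref{eq:point} and Cauchy's estimate,
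\[
|w(x)|\le3r_{l+j}\sup_{\CB(x,r_l)}|\nabla w|\le C\,2^{-j}F_{r_l^2/2}(w,u)\qquad\text{for }x\in\CX,\ u\in\CB(x,r_l).
\]
Square this, average over $u$, and integrate over $x$. Using $\mu(\CB(u,r_l))\le Cr_l^d$ and \eqref{eq:rkhs}, we obtain $\|w\|_\mu^2\le C4^{-j}r_l^d\|w\|_{\CH_l}^2$. Fix $j\ge2$ with $C4^{-j}\le\tau$. Then (H3) holds.

An $r_{l+j}$-separated subset of $\CX$ has at most $C2^{ld}$ points, by the lower mass bound. Fix a maximal such set. If the first batch of level $l$ meets each ball of radius $r_{l+j}$ centered in this set, the covering property above holds. This fails with probability at most $C2^{ld}\exp(-cB4^{\beta l})$. By Lemma~\ref{lem:random}, the failure probability of (H2) obeys a bound of the same form. For $B\ge1$, the sum over all $l\geq0$ is at most $Ce^{-cB}$, after decreasing $c$.

Outside this event, Prop.~\ref{prop:master} applies for every $L$, and
\[
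\E\big[[\xi_l]_l^2\mid\text{inputs}\big]\le\frac{2\sigma^2}{n_l\lambda_l}\le\frac{C\sigma^2}{B}\,r_l^{2\beta}.
\]
By Minkowski's inequality, the conditional risk is at most $C(\|f\|_\beta^2+\sigma^2/B)4^{-\beta L}$. Finally, $n\asymp B2^{L(2\beta+d)}$, and there are at most $C2^{Ld}$ landmarks in total.\qed

\subsection{Proof of Prop.~\ref{prop:lower}}\label{app:lower}
For a pyramid driven by $\mu$, we have $P_l=T_l(T_l+\lambda_l)^{-1}$ on $L^2(\mu)$. Telescoping gives $\fh{L}=\sum_{l\le L}(I-P_L)\cdots(I-P_{l+1})P_lf$. Since each $I-P_l$ is a contraction and $P_l^2\preceq T_l/\lambda_l$,
\begin{equation}\label{eq:tele}
\big\|\fh{L}\big\|_\mu\le\sum_{l\le L}\big(\langle f,T_lf\rangle_\mu/\lambda_l\big)^{1/2}.
\end{equation}
We also have $P_lg=(\Sigma_l+\lambda_l)^{-1}\int g(x)k_l(\cdot,x)\,d\mu(x)$, with $\Sigma_l$ as in Lemma~\ref{lem:random}. Both $\Sigma_l$ and this integral are integrals of continuous maps over a compact set. By induction on $L$, the estimator $\fh{L}$ therefore depends continuously, in the uniform norm, on $\mu$ under weak convergence. This transfers the lower bounds to large point clouds.

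(a) Fix a nonzero $\psi\in C_c^\infty((0,1)^D)$, and let $f=\rho^D\partial_1^D(\psi(x)\cos(x_1/\rho))$, where $x_1$ is the first coordinate. For small $\rho$ we have $\|f\|_\mu\ge c$ and $\|f\|_\beta\le C\rho^{-\beta}$. By Plancherel's theorem,
\[
\langle f,T_lf\rangle_\mu\le Cr_l^D\min\{1,(\rho/r_l)^{2D}\}.
\]
So \eqref{eq:tele} is at most $C(\rho^D/\lambda)^{1/2}$. This is at most $\|f\|_\mu/2$ when $\rho$ is a small constant multiple of $\lambda^{1/D}$. Normalizing $f$ gives the claim.

(b) Let $\mathbb T\subset\R^6$ be a product of three circles of radius $1/4$, with Haar probability measure $dt$. Let $w(t)=\cos N\vartheta$, where $\vartheta$ is the angle on the first circle. Put $\zeta^2=a\lambda$. The absolute constant $a\le1/2$ and the integer $N\ge1$ are chosen below. On the points $(t,\varsigma\zeta)$ with $\varsigma=\pm1$, define
\[
d\mu=\tfrac12\big(1+\tfrac12\varsigma w(t)\big)\,dt,\qquad f(t,\varsigma\zeta)=w(t).
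\]
Then $\mu$ is $3$-regular with absolute constants, and $f$ extends to $\R^7$ with $\|f\|_\beta\le CN^\beta$. The kernel factors as $k_l(t,t')(1-b_l+b_l\varsigma\varsigma')$, where $b_l=(1-e^{-2\zeta^2/r_l^2})/2$. Note that $b_l\le a\lambda r_l^{-2}$ and $b_0\ge a\lambda/2$. The number $m_l=\int k_l(t,t')\,dt'$ does not depend on $t$, and $m_l\le Cr_l^3$.

Consider the functional $\Lambda g=\frac12\int(g(t,\zeta)-g(t,-\zeta))\,dt$. It satisfies $\Lambda f=0$ and $|\Lambda g|\le\sqrt2\|g\|_\mu$. The normal equations read $s^{(l)}=\lambda^{-1}T_l(f-\fh{l})$, and $\int\varsigma f\,d\mu=1/4$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda\fh{L}=\sum_{l\le L}\frac{b_lm_l}{\lambda}\Big(\frac14-\int\varsigma\fh{l}\,d\mu\Big)\ge\frac{am_0}{8}-C_2\,a\sum_{l\le L}r_l\big\|\fh{l}\big\|_\mu ,
\end{equation}
with an absolute constant $C_2$. We always have $\|\fh{l}\|_\mu\le2$. Fix an absolute integer $l_0$ with $2C_2\sum_{l>l_0}r_l\le m_0/32$. For $l\le l_0$,
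\[
\langle f,T_lf\rangle_\mu\le\iint k_l(t,t')w(t)w(t')\,dt\,dt'+b_lm_l\le Ce^{-N}+Ca\lambda ,
\]
because $k_l(t,t')$ is an entire periodic function of $\vartheta-\vartheta'$. Take $N=\lceil\log(1/(a\lambda))\rceil$. Then \eqref{eq:tele} gives $\|\fh{l}\|_\mu\le C\sqrt a$ for $l\le l_0$. For a small enough absolute $a$, \eqref{eq:Lambda} yields $\Lambda\fh{L}\ge am_0/16$ for all $L$. Hence $\|f-\fh{L}\|_\mu\ge c$, and it remains to divide $f$ by $CN^\beta$.\qed

\subsection{Proof of Thm.~\ref{thm:decay}}
After multiplying $f$ by a fixed cutoff, we may assume that it is supported in $\CB(0,2)$. Then $\|\Delta_l\|_{L^2(\R^D)}\le C\|f\|_\beta r_l^\beta$, by \eqref{eq:LPdec} on $\CB(0,3)$ and by the rapid decay of $\varphi$ outside that ball. The first formula in \eqref{eq:rkhs} gives
\[
\|\Delta_l\|_{\CH_l}\le C\|f\|_\beta\,r_l^{\beta-D/2},\qquad\|w\|_{\CH_l}\le2^{D/2}\|w\|_{\CH_{l-1}} .
\]
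On $\CH_l$ we have $I-P_l=\lambda_l(\Sigma_l+\lambda_l)^{-1}$, and so $[w-P_lw]_l\le\sqrt{\lambda_l}\|w\|_{\CH_l}$. The function $g_l=f_l-\fh{l}$ equals $(I-P_l)(g_{l-1}+\Delta_l)-P_l(f-f_l)$. Using \eqref{eq:normal} and $\gamma\ge D$, we obtain
\[
[g_l]_l\le2^{(D-\gamma)/2}[g_{l-1}]_{l-1}+C\|f\|_\beta\,r_l^\beta .
\]
Since $2^{(D-\gamma)/2}<2^{-\beta}$, iteration gives $[g_L]_L\le C\|f\|_\beta r_L^\beta$. With \eqref{eq:LPdec}, this proves the upper bound.

Now let $0\le\gamma<D+2\beta$, and choose $\beta'$ with $\max(\gamma-D,0)/2<\beta'<\beta$. Fix a nonzero smooth $f$ supported in $\CB(0,1)$ with $f(0)=0$. Let $\mu$ spread mass $m=4^{-\beta'L}$ uniformly over $\CB(0,1)$ and put the remaining mass at $0$. Then $\|f\|_\mu=c\sqrt m$ and $\langle f,T_lf\rangle_\mu\le Cm^2r_l^D$. By \eqref{eq:tele},
\[
\big\|\fh{L}\big\|_\mu\le Cm(L+1)\,2^{L\max(\gamma-D,0)/2}=o(\sqrt m)\qquad\text{as }L\to\infty .
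\]
So $\|f-\fh{L}\|_\mu\ge c\,2^{-\beta'L}$ for large $L$, which is not $O(2^{-\beta L})$.\qed

\end{document}
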